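# Regular Horn Predicates with One Fixed Non-Linear Fact Realize Every Recursively Enumerable Turing Degree

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Type inference for logic programs [12], sorted unification [18] and program synthesis [10] all work with finite descriptions of large or infinite sets of ground terms. Such descriptions should permit intersection and an emptiness test, and much work has gone into finding the most expressive formalism that permits both. The main obstacle is the repeated variable, that is, a test that two subterms are equal.

Regular tree automata have no such tests. They correspond to Horn clauses with unary predicates, flat linear heads and variables as body arguments [7]. With arbitrary equality tests, emptiness is undecidable [13].

In [3], emptiness is shown to remain decidable for tests between brothers. The semi-linear term declarations of [18] are a counterpart for sorts. Tests between cousins already lead to undecidability [17].

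In [5], deeper equalities are admitted in clauses with at most one body atom. They must lie in one global congruence on paths, and bodies must be bounded by heads in an ordering that commutes with unification. That paper closes by proposing to look for an abstract form of its conditions.

Later decidable classes bound the number of equality tests along a branch [9], confine them to a memory [6], or combine brother tests with global constraints [1]. These results leave open what the border itself looks like. Is there a criterion that tells which tests are harmless? Does every other choice of tests yield the halting problem?

Below we fix the tests and let the regular part of the program vary. All resulting classes are closed under union and intersection. Tests are used positively, as always in Horn programs. We prove:

- For every recursively enumerable (r.e.) Turing degree there is a single term $t$ of height 2 such that emptiness for regular programs with the additional fact $p(t)$ has exactly that degree. Height 2 is optimal by [3].
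- The terms with a decidable emptiness problem form a $\Sigma^0_3$-complete set. No correct algorithm terminates on all their classes.
- If the tests are equations between positions, each usable on its own, there are still finite sets of tests whose emptiness problem is decidable but of arbitrarily high complexity. Recognizing the decidable sets is $\Pi^0_2$-hard.

Universality results of this kind are known for word problems [4] and for constraint satisfaction [2]. The closest is [19]: every problem is equivalent to testing whether a given regular language meets a suitable fixed language. There the fixed language may be arbitrary. Here only a local pattern is fixed, and the input decides where it is applied. If the pattern can check computations of some machine, the input can try to start and stop these computations anywhere and to superimpose computations of its own. Preventing this is the main task.

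Two known ideas are used: Post's description of a queue computation by a word equation [14], and deciding emptiness through witnesses of bounded treewidth, as in [11].

## 2 Overview

We write $s/\pi$ for the subterm of $s$ at the path $\pi$. Variables and constants have height 0. Each occurrence of "$\_$" denotes a new variable, and "$:$" is a binary list constructor. For a word $u$ of unary symbols, $u(s)$ is the term obtained by applying them to $s$, the first letter outermost.

A *test* is either a term $t$ or an equation $\alpha\doteq\beta$ between two sequences of positive integers. A ground term $s$ *passes* $t$ if it is an instance of $t$. It passes $\alpha\doteq\beta$ if $s/\alpha$ and $s/\beta$ exist and are equal. For a finite set $H$ of tests, an *$H$-program* is a finite set of clauses of the forms

**1:**

$$
\begin{array}{ll}
p(f(x_1,\dots,x_n))\leftarrow p_1(x_{i_1})\wedge\dots\wedge p_m(x_{i_m}) & (x_1,\dots,x_n\text{ distinct})\\
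p(x)\leftarrow p_1(x)\wedge\dots\wedge p_m(x)\\
p(x)\leftarrow x\text{ passes }h & (h\in H)
\end{array}
$$

with $m\ge0$. For a term $h=t$, the third form is the fact $p(t)$. These programs include the tree automata whose transitions carry conjunctions of tests from $H$.

The problem $\mathrm{Sat}(H)$ takes a finite signature containing the symbols of $H$ (arities in unary), an $H$-program and a predicate $p$. It asks whether $p$ holds for some ground term. We write $\mathrm{Sat}(t)$ for $\mathrm{Sat}(\{t\})$.

**Definition 2.** A *queue machine* $M$ has an alphabet $\Gamma\ni1$ and finitely many states of three kinds:

1. A reading state removes the first letter of the queue and has exactly one transition for each letter.
2. A writing state has exactly one transition, which appends a letter.
3. The accepting state $q_+$ and the rejecting state have no transitions.

On input $n\ge1$ the machine starts in state $q_0$ with queue $1^n$. We require that the queue is never empty in a reading state and is empty on acceptance. The set of accepted inputs is $S(M)$. If $M$ halts on $n$, then $T(n)$ is the number of steps.

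The usual simulation, which keeps an end marker in the queue, turns a Turing machine effectively into such a machine. It preserves acceptance and halting and has polynomial overhead.

**Theorem 3.** From $M$ one can compute a term $t$ of height 2 such that

1. $S(M)$, written in unary, reduces to $\mathrm{Sat}(t)$ in polynomial time, and
2. $\mathrm{Sat}(t)$ is decidable with an oracle for $S(M)$.

**Theorem 4.** From $M$ one can compute a finite set $E$ of equations, with sides of length at most 3, such that

1. $S(M)$, written in unary, reduces to $\mathrm{Sat}(E)$ in polynomial time, and
2. $\mathrm{Sat}(E)$ is decidable if $M$ halts on every input.

Both reductions use a signature that depends only on $M$. Both upper bounds use the same algorithm.

**Definition 5.** Given a program, the *type* of a ground term consists of its root symbol, the set of tests it passes and, for each argument, the set of predicates true of that argument. A term is *minimal* if no smaller term has the same type.

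The type determines which predicates hold for the term itself.

**Algorithm 6** (Satisfiability).

1. Let $k$ be the largest arity in the signature. Let $N$ be one more than the number of formally possible types.
2. For Theorem 3, let $K$ be the maximum of $T(n)$ over all $n\le N$ in $S(M)$, or 0 if there are none. Use the oracle to find these $n$. For Theorem 4, take the maximum over all $n\le N$.
3. Put $w=c\,(k+1)^3(N+K)$, where $c$ is a sufficiently large constant depending only on $M$.
4. Answer yes if and only if $p$ is derivable in some term graph of treewidth at most $w$.

Step 4 is explained in Section 3. It takes time elementary in $w$ and the input size. The number $N$ is exponential in a polynomial of the input size.

**Corollary 7.**

1. Every r.e. Turing degree contains $\mathrm{Sat}(t)$ for some term $t$ of height 2.
2. The set of terms $t$ with decidable $\mathrm{Sat}(t)$ is $\Sigma^0_3$-complete. The set of finite equation sets $E$ with decidable $\mathrm{Sat}(E)$ is $\Pi^0_2$-hard.
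3. Suppose an algorithm takes a term $t$ and an instance of $\mathrm{Sat}(t)$, and answers correctly whenever it halts. Then it diverges on some instance of some decidable $\mathrm{Sat}(t)$.
4. For every computable function $f$ there are problems $\mathrm{Sat}(t)$ and $\mathrm{Sat}(E)$ that are decidable, but not in time $f$. There are also Tower-complete and Ackermann-complete ones.

*Proof.*

1. This is immediate from Theorem 3.

2. The indices of decidable r.e. sets form a $\Sigma^0_3$-complete set [15]. Theorem 3 gives hardness. Membership holds because $\mathrm{Sat}(t)$ is r.e. uniformly in $t$.

   For equations we reduce the $\Pi^0_2$-complete question whether an r.e. set $B$ is infinite. On input $n$, let $M$ enumerate $B$ and the halting set in parallel. It accepts when $n$ appears in the halting set and rejects when $n$ elements of $B$ have appeared, whichever comes first. If $B$ is infinite, $M$ always halts, so $\mathrm{Sat}(E)$ is decidable. Otherwise $S(M)$ differs only finitely from the halting set, so $\mathrm{Sat}(E)$ is undecidable.

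3. The terms on whose instances the algorithm always halts form a $\Pi^0_2$ subset of the $\Sigma^0_3$-complete set in 2. It is therefore a proper subset.

4. We may assume that $f$ is monotone. Let $M$ decide a set that cannot be decided in time $O(f(2^n)+2^n)$, and apply the two theorems. For the last claim, let $M$ decide, within the time bound of the class, a complete problem with instances coded as numbers. Algorithm 6 adds only elementary functions inside and outside this bound, and both classes are closed under that operation [16]. ∎

**Example 8.** The following mechanism underlies both theorems. In an accepting computation on $n$, the word $u$ read and the word $v$ written satisfy $u=1^nv$. Everything else about the computation can be checked by a finite automaton that reads $u$ and $v$ with one head each.

For $n=3$, place $e_0=u(0)$ and $e_3=v(0)$ in a list $e_0:e_1:e_2:e_3:0$. The equation then follows from three *links*:

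$$e_0=1(e_1),\qquad e_1=1(e_2),\qquad e_2=1(e_3).$$

If one link is missing, the others impose no relation between $e_0$ and $e_3$.

Our tests can impose only one link per traversal of the list. A program can demand $n$ traversals by counting with its predicates. But all traversals start from the same list, so a minimal term contains at most $N$ of them. Thus in a minimal term the two words are compared only for inputs $n\le N$.

Section 3 reduces the correctness of Algorithm 6 to a bound on certain graphs. Section 4 describes the traversals and proves the bound. Sections 5 and 6 construct $t$ and $E$.

## 3 Terms as Folded Path Sets

A *direction* names an argument place. In Section 5 it is a pair of a function symbol and an index, as in [5]. In Section 6 it is an index alone. A path is a word of directions.

A *term graph* is a finite acyclic graph in which each vertex carries a function symbol and has one outgoing edge for each direction of that symbol. A vertex passes a test if the required paths exist, carry the required symbols, and end *in the same vertex* wherever the test demands equality.

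The clauses in 1 can then be evaluated on vertices. A predicate derivable at a vertex holds for the term obtained by unfolding the graph there. Hence a positive answer of Algorithm 6 is always correct.

Given a monadic second-order sentence and a number $w$, one can decide whether the sentence holds in some finite labelled graph of treewidth at most $w$ [8]. The procedure constructs a tree automaton, and takes elementary time if the number of quantifier alternations is bounded. Being a term graph in which $p$ is derivable at some vertex is expressed by such a sentence, since acyclicity and least fixed points need only universal set quantifiers. This implements step 4.

Let $U$ be a finite prefix-closed set of paths, viewed as a tree. Its *fold* along a set of equations between its members is the quotient by the least equivalence $\equiv$ that contains the equations and satisfies

$$\pi\equiv\pi',\quad \pi a,\pi'a\in U\quad\Longrightarrow\quad \pi a\equiv\pi'a .$$

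Enlarging $U$ identifies no further old paths. Indeed, the old fold, with trees attached for the missing directions, already satisfies the equations.

In both applications the directions are divided into *slots*, *fields* and *data directions*. A test *inspects* the paths at which it demands a symbol or an equality. Each inspected path will be one of the following:

- the empty path or a single slot, where only a symbol may be demanded;
- a slot followed by a field;
- a field followed by zero or more data directions.

**Definition 9.** The *skeleton* of a ground term $s$ is the set of its paths that consist only of slots. Let $U(s)$ be the least prefix-closed set containing

1. the skeleton paths and their children in $s$, and
2. all $\pi\alpha$ where $\pi$ is in the skeleton and $\alpha$ is inspected by a test that $s/\pi$ passes.

Let $\mathrm{top}(s)$ be the fold of $U(s)$ along all equalities demanded by the tests in 2.

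Each vertex $\xi$ of $\mathrm{top}(s)$ stands for a well-defined subterm $s_\xi$. Skeleton paths are identified with nothing and keep all their outgoing edges. The other vertices have outgoing edges only in data directions.

**Lemma 10.** Suppose $\mathrm{top}(s)$ has treewidth at most $w$ for every minimal $s$. Then every satisfiable predicate is derivable in a term graph of treewidth at most $w$.

*Proof.* Say that a vertex *realizes* a type if it has the listed symbol, passes the listed tests, and the listed predicates are derivable at its successors. Every predicate true of terms of that type is then derivable at the vertex.

By induction on the size of a minimal term $s$, we construct a term graph $G_s$ of treewidth at most $w$ whose root has no incoming edge and realizes the type of $s$.

Start with $\mathrm{top}(s)$. For each vertex $\xi$ outside the skeleton, choose a minimal term $s'$ with the type of $s_\xi$. It is smaller than $s$. Take a new copy of $G_{s'}$, delete those edges of its root whose directions already leave $\xi$, and identify the root with $\xi$. The result is a term graph, and gluing at single vertices preserves the bound on treewidth.

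Skeleton vertices pass their tests by Definition 9. The other vertices of $\mathrm{top}(s)$ pass theirs inside the attached copies, because only data edges were deleted and no inspected path begins with one. Derivability below the roots of the copies is unchanged. By induction on the size of $s_\xi$, every vertex $\xi$ of $\mathrm{top}(s)$ therefore realizes the type of $s_\xi$. ∎

**Lemma 11.** Let $s$ be minimal, let $\pi$ be a non-empty skeleton path, and let $s'$ be a proper subterm of $s/\pi$ with the same type. Then replacing $s/\pi$ by $s'$ changes the set of tests passed at the parent of $\pi$.

*Proof.* Tests at higher ancestors inspect only symbols above $\pi$ and subterms disjoint from $\pi$. If the tests at the parent were also unaffected, every ancestor would keep its type. This contradicts minimality. ∎

Call the identification of two vertices *local* if both are reachable from a common vertex in at most three steps.

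**Lemma 12.** Let $G$ have out-degree at most $k$ and treewidth less than $b$. Any set of local identifications in $G$ yields a graph of treewidth less than $(k+1)^3b$.

*Proof.* Add to each bag of a tree decomposition all vertices reachable from it in at most three steps. The vertices from which a given vertex is so reachable form a connected set, so this is again a tree decomposition. Each pair to be identified now shares a bag. Join these pairs by edges and contract the edges. ∎

## 4 Runs with Missing Equations

**Definition 13.** Regard the letters of $\Gamma$ as unary symbols. The following *rules* act on a state and three registers $L,X,Y$. The states are those of $M$ and five new states $I,J,A,C,D$.

| | Rule | Condition |
|---|---|---|
| R1 | $I(l,\_,\_)\to J(l,\_,l)$ | |
| R2 | $J(l,\_,x{:}y)\to A(l,x,y)$ | |
| R3 | $A(l,x,\_{:}y)\to A(l,x,y)$ | |
| R4 | $A(l,x,y{:}\_)\to q_0(l,x,y)$ | |
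| R5 | $q(l,a(x),y)\to q'(l,x,y)$ | $M$ goes from $q$ to $q'$ reading $a$ |
| R6 | $q(l,x,a(y))\to q'(l,x,y)$ | $M$ goes from $q$ to $q'$ writing $a$ |
| R7 | $q_+(l,0,0)\to C(l,\_,\_)$ | |
| R8 | $C(l,\_,\_)\to D(l,\_,l)$ | |
| R9 | $D(l,\_,x{:}y)\to D(l,x,y)$ | |
| R10 | $D(l,1(z),z{:}\_)\to C(l,\_,\_)$ | |

A rule *can follow* another if its left state is the other's right state. In a *rule sequence* each rule can follow the preceding one. A *ground instance* of a sequence instantiates its rules so that each right side equals the next left side.

Rules R1–R4 select the first element of a list and a later one. Rules R5–R7 traverse these two elements, and R8–R10 impose one link.

A sequence contains R4 at most once. If it does, let $u$ and $v$ be the words formed by the letters of its R5-steps and R6-steps respectively.

**Lemma 14.** Let a rule sequence contain R4, and let $n\ge1$.

1. If $M$ halts on $n$, every common prefix of $u$ and $1^nv$ has length at most $T(n)$.
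2. If the sequence contains R7 and $u=1^nv$, then $n\in S(M)$.

*Proof.* The R5- and R6-steps form a path from $q_0$ in the transition graph of $M$. Suppose $u$ and $1^nv$ have a common prefix of length $j$. We claim that the path agrees with the computation on $n$ until just before its $(j+1)$-st reading step, or until its end if there is no such step.

Argue by induction along the path. Writing steps are forced. At the $i$-th reading step, $i\le j$, the queue is not empty. So $M$ reads the $i$-th letter of $1^nv'$, where $v'$ is the prefix of $v$ written so far. This is the $i$-th letter of $u$, and $M$ takes the same transition as the path.

The claim gives 1, and for $j=|u|$ it gives 2. ∎

Let $\mathcal R_n$ be the set of rule sequences of the form

$$\mathrm{R1}\ \mathrm{R2}\ \mathrm{R3}^{\,n-1}\ \mathrm{R4}\ (\mathrm{R5}\mid\mathrm{R6})^*\ \mathrm{R7}\ \prod_{j=1}^{n}\bigl(\mathrm{R8}\ \mathrm{R9}^{\,j}\ \mathrm{R10}\bigr).$$

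It is accepted by a word automaton with $O(n^2)$ states.

**Lemma 15.** Some sequence in $\mathcal R_n$ has a ground instance if and only if $n\in S(M)$.

*Proof.* In a ground instance, $L$ holds throughout one list, beginning with elements $e_0,\dots,e_n$. After R4 we have $X=e_0$ and $Y=e_n$. The steps up to R7 give $e_0=u(0)$ and $e_n=v(0)$. The $j$-th factor of the product gives $e_{j-1}=1(e_j)$. Hence $u=1^nv$, and Lemma 14 applies.

Conversely, an accepting computation has $u=1^nv$, because it ends with an empty queue. Take $e_j=1^{n-j}v(0)$ and $l=e_0:\dots:e_n:0$, and put $0$ into the unused registers. ∎

For the upper bounds we ignore function symbols and keep only the equalities expressed by the rules. Let $\Delta=\{hd,tl\}\cup\Gamma$, where $hd,tl$ are the directions of "$:$" and each letter also names its own direction. The *equations* of a rule are:

- one *transfer* for each occurrence of a named variable on the right, equating a new register with an old register or a child of one;
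- in R10, the *link* $X.1\doteq Y.hd$ between children of old registers.

**Definition 16.** A *run* is a rule sequence together with, for each step, a subset of the equations of its rule, called *present*. Step $i$ leads from time $i-1$ to time $i$.

For a run with $m$ steps, take a path $\kappa_0\to\dots\to\kappa_m$. Give each $\kappa_i$ three further children $L_i,X_i,Y_i$, and give each of these a child for every direction in $\Delta$. The *graph of the run* is the fold of this tree along the present equations.

If we fold along the present transfers only, the vertices other than the $\kappa_i$ form a forest $\Phi$. Indeed, at each time a register either receives no transfer and becomes a new root, or it *occupies* an existing vertex. Register $L$ always occupies a root. For a root $\lambda$, we call $\lambda.tl^j$ its *cells* and $e_j=\lambda.tl^j.hd$ its *elements*.

1. The run is *$N$-short* if no root is occupied by $L$ at the start of more than $N$ R8-steps.
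2. It is *closed at* $n\ge1$ if, directly after an R4-step, $X$ and $Y$ occupy the elements $e_0$ and $e_n$ of one root, and for every $j<n$ some present link equates $e_j.1$ with $e_{j+1}$.
3. The *overlap* of a run closed at $n$ is the length of the longest common prefix of $u$ and $1^nv$. Other runs have overlap 0.

A run may begin and end anywhere and may lack any of its equations. This accounts for the freedom of the input program.

**Lemma 17.** Let a run be $N$-short, where $N\ge1$, and have overlap $o$.

1. If it is closed at $n$, then $n\le N$.
2. Its graph has treewidth $O(N+o)$, with a constant depending only on $|\Gamma|$.

*Proof.* Let the *window* $W_i$ consist of $\kappa_i$, the vertices of $\Phi$ occupied at time $i$, and their children.

*Sweeps and pieces.* Call R1- and R8-steps *copy steps*. Only they can transfer $L$ to another register, or one vertex to two registers. Cut the run before each copy step, and call the parts *sweeps*. If a sweep starts with a copy step, its *base* is the root occupied by $L$ at its start.

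Only $L$ is carried across a cut. So within a sweep, $X$ and $Y$ visit only the tree of its base and trees created for these registers in that sweep. A sweep contains at most one link, and a sweep containing R1 or R4 contains none.

In a run closed at $n$, the relevant tree is visited by $X$ and $Y$ in the sweep containing R4 and in $n$ later sweeps containing links. Its root is therefore the base of these $n$ sweeps, which start with R8. This proves 1.

Register $L$ never returns to a root it has left, so sweeps with the same base are consecutive. Combine them into a *piece*. An initial sweep without a base is a piece by itself. A piece has at most $N+1$ sweeps and at most $N$ links.

If a piece starts at time $i>0$, its base has not been copied before, so its tree consists so far of the root and its children. Hence the windows before and after time $i$ share only vertices of $W_i$. Moreover, links of different pieces concern different trees.

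It therefore suffices to find for each piece a path decomposition of width $O(N+o)$ in which every bag contains the first and last window. These decompositions can then be concatenated.

*A piece without its links.* Let $Z$ be the union of the first and last windows of all sweeps of the piece. It contains the base and its children, if there is a base. Measure time in each sweep from its start. Let the bag $B_j$ consist of $Z$ and the windows at times $j$ and $j+1$ of all sweeps, as far as these times exist. The bags have size $O(N)$ and cover all edges.

We must show that the bags containing a vertex $\xi\notin Z$ form an interval. This is clear for the $\kappa_i$. A vertex of $\Phi$ lies in a window exactly when it or its parent is occupied. After the copy step, a register's value is only kept, dropped, or replaced by distinct children. So within one sweep the parent of $\xi$ is occupied during an interval, and $\xi$ is occupied, if at all, during the interval directly following. A root is occupied during a single interval. Thus each sweep contributes an interval.

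Suppose $\xi$ occurs in two sweeps. Then it lies in the tree of the base, at some depth $d\ge2$. One of the two sweeps starts with R8, and such a sweep occupies only cells and elements. So the parent of $\xi$ is a cell or an element.

In the states $J,A,D$, register $Y$ never stays where it is, and in the states of $M$ the registers move only in letter directions. Hence a cell or element of depth $d-1$ can be entered only at time $d$ of a sweep. All the intervals for $\xi$ therefore begin at time $d$, and their union is an interval.

*Adding the links.* Consider a present link $X_i.1\doteq Y_i.hd$. If $X_i$ or $Y_i$ received no transfer, the corresponding side is a leaf of $\Phi$ that occurs in no other equation. The link then adds this leaf to one class and causes no further folding.

Otherwise the preceding step is R9, with the transfers to $X$ and $Y$ present. The link then equates $e_j.1$ with $e_{j+1}$ for two consecutive elements of some root.

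Take a maximal block $e_j,\dots,e_{j+h}$ joined by links of this second kind. Give the vertex $e_{j+i}.\pi$ the address $1^i\pi$. Folding identifies exactly the vertices with equal addresses in the same block, since the subtrees below different elements are disjoint.

The blocks of the piece contain at most $2N$ elements. The subtree below an element has height at most 1, unless the element is one of the two occupied by $X$ and $Y$ directly after R4. So, with $O(N)$ exceptions, each class with more than one member meets both of these two subtrees.

If there is such a class, the two elements lie in one block. Since R2 is applied when $Y$ occupies a root, they are $e_0$ and $e_n$ for some $n\ge1$. Hence the run is closed at $n$. Below $e_0$ only prefixes of $u$ are occupied, and below $e_n$ only prefixes of $v$. The address of the class, without its last direction, is therefore a common prefix of $u$ and $1^nv$. There are at most $|\Delta|(o+1)$ such addresses.

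Altogether, $O(N+o)$ classes have more than one member. Put them into every bag of the piece. ∎

A run is *laid out* in a term $s$ if its $\kappa_i$ are assigned to consecutive paths down the skeleton and its registers to fields there, so that its present equations become equations between members of $U(s)$ that are true in $s$. Registers not mentioned by a present equation need no counterpart in $s$. Neither does the last $\kappa_i$, if no transfer of the last step is present.

**Lemma 18.** Algorithm 6 is correct provided that in every minimal term $s$ one can lay out runs such that:

1. different runs use different skeleton edges and different register paths;
2. $\mathrm{top}(s)$ arises by local identifications from the fold $G_0$ of $U(s)$ along the present equations of the runs;
3. every run is $N$-short;
4. every run has overlap at most $K$.

*Proof.* The skeleton is a tree. By 1, the graph $G_0$ is therefore glued at cut vertices from single edges and subgraphs of graphs of runs. By 3, 4 and Lemma 17 its treewidth is $O(N+K)$. By 2 and Lemma 12, $\mathrm{top}(s)$ has treewidth at most $w$. Now apply Lemma 10. ∎

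## 5 A Single Term

Rename the variables of different rules apart. For each rule $\rho$, introduce a constant $\rho$ and a variable $b_\rho$. A new function symbol $F$ has the following argument places:

- for each rule $\rho$, four fields: the *switch* of $\rho$ and the three *registers* of $\rho$;
- a slot $\nu_{\rho\rho'}$ whenever $\rho'$ can follow $\rho$.

The directions of all other symbols are data directions.

**Definition 19.** The term $t=F(\dots)$ has the following arguments.

1. The switch of $\rho$ holds the constant $\rho$.
2. The registers of $\rho$ hold the arguments of the left side of $\rho$.
3. The slot $\nu_{\rho\rho'}$ holds a term $F(\dots)$ with $b_\rho$ in the switch of $\rho'$, the arguments of the right side of $\rho$ in the registers of $\rho'$, and new variables elsewhere.

Arguments of left sides have height at most 1, and arguments of right sides are variables. So $t$ has height 2, and its inspected paths have the forms required in Section 3.

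*Proof of Theorem 3.1.* Consider the terms $s$ for which there is a sequence $\rho_1\dots\rho_m\in\mathcal R_n$ such that the $m$ subterms

$$s,\qquad s/\nu_{\rho_1\rho_2},\qquad s/\nu_{\rho_1\rho_2}\nu_{\rho_2\rho_3},\qquad\dots$$

are instances of $t$. A $\{t\}$-program that simulates the word automaton for $\mathcal R_n$ defines this set, and it can be written down in polynomial time.

For such an $s$, the registers of $\rho_i$ in the $i$-th subterm give a ground instance of the sequence.

Conversely, given a ground instance, construct the subterms from last to first. For the $i$-th, instantiate the variables of $\rho_i$ as in the ground instance. If $i<m$, put $b_{\rho_i}=\rho_{i+1}$, and instantiate the new variables in slot $\nu_{\rho_i\rho_{i+1}}$ so that it holds the subterm already constructed. Replace all remaining variables by $0$.

By Lemma 15, the set is non-empty exactly when $n\in S(M)$. ∎

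*Proof of Theorem 3.2.* Let $s$ be minimal. Call a skeleton path $\pi$ *active* if $s/\pi$ is an instance of $t$. Consider the pairs $(\pi,\rho)$ of an active path and a rule. Call $(\pi\nu_{\rho\rho'},\rho')$ a *successor* of $(\pi,\rho)$ if its path is active too.

In that case $b_\rho$ has the value $\rho'$ at $\pi$. So a pair has at most one successor, and it clearly has at most one predecessor. Each maximal chain of successors lays out a run: at $(\pi,\rho)$ it applies $\rho$ to the registers of $\rho$ below $\pi$. All equations are present, except the transfers of the last step. We verify the conditions of Lemma 18.

1. The slots $\nu_{\rho\rho'}$ and the registers of $\rho$ below $\pi$ are used only by the chain through $(\pi,\rho)$.

2. The remaining equalities demanded by $t$ are transfers into inactive children and equalities between switches. A register of an inactive child is a leaf of $U(s)$ and receives at most one transfer. Switches are leaves and are equated only with one another. So these equalities cause no further folding, and they are local.

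3. Suppose a chain has more than $N$ R8-steps. Then two of them, neither being the first step of the chain, occur at subterms of the same type. Replace the upper subterm by the lower one. In this slot the parent inspects only the symbol $F$, the switch of R8 and the register $L$ of R8. All three are unchanged, because $L$ is transferred at every step in between. This contradicts Lemma 11.

4. A run closed at $n$ contains R4 and R10, hence also R7. In $s$, the values of $X$ and $Y$ after R4 are therefore $u(0)$ and $v(0)$, and the links give $u=1^nv$. By Lemma 14.2, $n\in S(M)$. By Lemma 17.1, $n\le N$. By Lemma 14.1, the overlap is at most $T(n)\le K$. ∎

## 6 Separately Usable Equations

An equation cannot demand a function symbol, and a program may use any subset of $E$ at a vertex. The switches of Section 5 are therefore unavailable. Without them a traversal could branch, imposing a link and continuing at the same time. We make the rules exclude each other by using the finiteness of terms.

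**Definition 20.** Assign the indices $1,\dots,k_0$ to the following directions:

- a slot $\nu_\rho$ for each rule $\rho$;
- fields $L_q,X_q,Y_q$ for each state $q$, and a field $g_{\rho\rho'}$ for each ordered pair of distinct rules;
- as data directions, those of $\Delta$, one direction $\delta$, and one direction $\eta$ for each equation $\eta$ of each rule.

Larger indices count as data directions. For all $\rho\ne\rho'$, the set $E$ contains the *gate equation*

$$g_{\rho\rho'}\doteq g_{\rho'\rho}\,\delta ,$$

which is said to belong to $\rho$.

Let $\eta$ be an equation of a rule $\rho$ leading from state $q$ to state $q'$. Write it as $\alpha\doteq\beta$, addressing the old registers as $L_q,X_q,Y_q$ and the new ones as $\nu_\rho L_{q'},\nu_\rho X_{q'},\nu_\rho Y_{q'}$. Let $\rho_1,\dots,\rho_h$ be the rules other than $\rho$. Then $E$ contains the *wire* of $\eta$, which consists of the equations

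$$\alpha\doteq g_{\rho\rho_1}\eta,\qquad g_{\rho_j\rho}\,\delta\eta\doteq g_{\rho\rho_{j+1}}\eta\quad(1\le j<h),\qquad g_{\rho_h\rho}\,\delta\eta\doteq\beta .$$

There are no other equations in $E$.

All sides have length at most 3 and have the forms required in Section 3.

Call $\eta$ *present* at a subterm that passes the whole wire of $\eta$ and all gate equations of its rule. The gate equations bridge the gaps in the wire, so the subterm then satisfies $\alpha\doteq\beta$.

Equations of two different rules $\rho,\rho'$ are never present at the same subterm. Otherwise each of its arguments $g_{\rho\rho'}$ and $g_{\rho'\rho}$ would be a proper subterm of the other.

*Proof of Theorem 4.1.* Use the constant $0$, and give $F$, "$:$" and the letters of $\Gamma$ arity $k_0$. Consider the terms $s$ for which there is a sequence $\rho_1\dots\rho_m\in\mathcal R_n$ such that, for each $i$, at $s/\nu_{\rho_1}\dots\nu_{\rho_{i-1}}$

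- all equations of $\rho_i$ are present, and
- the old registers have the root symbols shown on the left side of $\rho_i$.

An $E$-program for this set can be written down in polynomial time.

Given such an $s$, prune its registers. Keep only the arguments $hd,tl$ of "$:$" and the argument $a$ of each letter $a$, and replace terms with root $F$ by $0$. This gives a ground instance of the sequence.

Conversely, pad the terms of a ground instance with arguments $0$. Place them in the registers of a chain of $F$-vertices joined by the slots $\nu_{\rho_i}$. At a step with rule $\rho$, let $\gamma$ be an $F$-term whose argument $\eta$ is the common value of the two sides of $\eta$, for each equation $\eta$ of $\rho$. For each $\rho'\neq\rho$, put $\gamma$ into the field $g_{\rho\rho'}$, and put an $F$-term with $\delta$-argument $\gamma$ into the field $g_{\rho'\rho}$. Then all equations of $\rho$ are present.

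Lemma 15 completes the reduction. ∎

*Proof of Theorem 4.2.* Let $s$ be minimal. Assign to each skeleton path $\pi$ the rule $\rho(\pi)$ that has present equations there, or an arbitrary rule if there is none. The *successor* of $\pi$ is $\pi\nu_{\rho(\pi)}$, provided that this path exists and its rule can follow $\rho(\pi)$.

Each maximal chain of successors lays out a run, with the present equations just defined. If the chain ends at $\pi$, the last time of the run is placed at $\pi\nu_{\rho(\pi)}$ when that path exists. We verify the conditions of Lemma 18.

1. The chains are disjoint, and a run leaves $\pi$ only through $\nu_{\rho(\pi)}$. Where one run ends at the first vertex of another, they use the registers of different states, since otherwise the chain would continue.

2. The present equations hold in $\mathrm{top}(s)$, so $\mathrm{top}(s)$ is a quotient of $G_0$. The gate equations passed at $\pi$ identify disjoint pairs of vertices $\pi g_{\rho\rho'}$ and $\pi g_{\rho'\rho}\delta$, which are unaffected in $G_0$. The only outgoing directions that such a pair can share are equations $\eta$ of $\rho$. So folding goes on to identify only the leaves $\pi g_{\rho\rho'}\eta$ and $\pi g_{\rho'\rho}\delta\eta$, where both lie in $U(s)$.

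   For fixed $\pi$ and $\eta$, these identifications and the passed equations of the wire are segments of one line of leaves running from $\pi\alpha$ to $\pi\beta$. Different lines have different inner vertices. If the line is complete, then $\eta$ is present and its ends already coincide in $G_0$. If it is broken, it only merges its inner leaves with one another or with one end. Hence there is no further folding. All these identifications take place within three steps of $\pi$.

3. Suppose $L$ occupies the same root at more than $N$ R8-steps. Then two of them, neither being the first step of the chain, occur at subterms of the same type. These subterms have equal arguments $L_C$. Replace the upper one by the lower one. The parent reaches it through $\nu_\rho$, where $\rho$ is R7 or R10. The only path in $E$ beginning with this slot is $\nu_\rho L_C$. So the parent passes the same tests as before, contradicting Lemma 11.

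4. If a run is closed at $n$, then $n\le N$ by Lemma 17.1. Since $M$ halts on $n$, Lemma 14.1 bounds the overlap by $T(n)\le K$. ∎

## 7 Outlook

By Corollary 7, every effectively checkable sufficient condition for decidability misses some term of height 2 whose class is decidable. The same holds for the termination of any one correct procedure. Exact effective criteria can therefore exist only for restricted families of tests. Our arities grow with $M$, and our tests compare subterms at different depths. Terms of height 2 with small arity, and tests between subterms at equal depth, are not settled by these constructions.

Theorem 4.2 assumes that $M$ halts on every input. With separate equations, a program can drop transfers in the middle of a computation and still impose the links, so it has access to unfinished computations. We leave open whether $\mathrm{Sat}(E)$ can have an intermediate degree. We also leave open whether the upper bounds survive when tests may be negated.
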